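# A Short Proof of the Estimation Error Bound for Multi-Class Learning from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

This study concerns the estimation error bound of Kobayashi, Mukuta, and Harada for risk-consistent multiclass learning from label proportions. The existing proof combines McDiarmid's inequality, symmetrization, and a vector contraction inequality. We give a self-contained proof consisting of one inequality for a single bag and one induction over the bags. It needs neither a ghost sample nor the Rademacher complexity of the loss class. It yields the full theorem with smaller constants and allows the instances in a bag to be dependent. Under the original assumptions, one further application of Jensen's inequality replaces the number of bags in the bound by the number of instances.

## 1. Introduction

Weakly supervised learning trains a classifier without access to the label of every instance. In learning from label proportions (LLP) (Quadrianto et al., 2009), instances are grouped into bags, and the learner sees only how often each class occurs in each bag.

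For multiclass LLP (MCLLP), Kobayashi et al. (2022) proposed weighting each labeling of a bag by its posterior probability and minimizing the resulting empirical risk. Their main result, Theorem 3.1, bounds the estimation error by the Rademacher complexities of the class scores. Its proof delegates the work to three general theorems, each of which needs its own argument over the whole sample.

We show that one pass over the sample is enough. The usual proof of contraction compares two hypotheses at a single observation. If the risk is assigned to one hypothesis and the observed loss to the other, this comparison also does the work of symmetrization. A bag can therefore be replaced directly by randomly signed class scores. The successive replacements form a supermartingale, so the same induction gives the tail bound.

This study makes two contributions:

- We prove the estimation error bound using only the inequalities of Jensen, Hölder, and Markov and elementary calculus. The whole proof is Appendix A.
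- We deduce that, under the original assumptions, the bound for $n$ bags of size $K$ holds with $nK$ in place of $n$.

## 2. Formulations and Related Studies

This section fixes the notation and reviews the arguments closest to ours.

### 2.1. Ordinary Multiclass Classification

Let $p(x,y)$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,C\}$. Let $\mathcal F$ be a class of hypotheses $f:\mathcal X\to\mathbb R^C$, with risk $R(f)=\mathbb E\,l(f(x),y)$. We assume that the loss is bounded and Lipschitz in the Euclidean norm. That is, for some $M,\rho>0$, all $f,h\in\mathcal F$, and all $(x,y)$,

$$
0\le l(f(x),y)\le M,\qquad |l(h(x),y)-l(f(x),y)|\le\rho\,\|h(x)-f(x)\|.
$$

The expected Rademacher complexity of $\mathcal H_y=\{f_y: f\in\mathcal F\}$ is

$$
\mathfrak R_n(\mathcal H_y)=\mathbb E_{x}\,\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_i f_y(x_i),
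$$

where the points $x_i\sim p(x)$ and the uniform signs $\sigma_i$ are all independent. The convention with an absolute value (Bartlett & Mendelson, 2002) can only enlarge this quantity, so our bounds hold for it too. As usual, the suprema and minimizers below are taken to be measurable.

### 2.2. Label Proportions Learning

A bag $X=(X^{(1)},\dots,X^{(K)})$ has hidden labels $Y=(Y^{(1)},\dots,Y^{(K)})$. The learner observes $Z=(X,S)$, where $S$ is the multiset of these labels. We write $\mathcal S^K$ for the set of possible multisets and $\mathcal Y^K_S$ for the set of labelings with multiset $S$. The training data $Z_1,\dots,Z_n$ are independent copies of $Z$.

Following Kobayashi et al. (2022), we assume that $p(x)$ is the average of the $K$ marginal distributions of a bag. Equivalently,

$$
X^{(J)}\sim p(x)\quad\text{for an independent uniform index }J\in\{1,\dots,K\}. \tag{1}
$$

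Their theorem also assumes that the instances in a bag are i.i.d. and that $P(Y|X)=\prod_k p(Y^{(k)}|X^{(k)})$. We need these further assumptions only in Corollary 3.2.

Their estimator builds on risk-consistent partial label learning (Feng et al., 2020). Wei et al. (2023) studied the same weighting for general aggregate observations.

### 2.3. Estimation Error Bounds

Feng et al. (2020) and Kobayashi et al. (2022) follow the same route. McDiarmid's (1989) inequality reduces the uniform deviation of the empirical risk to its mean. Symmetrization with a ghost sample bounds that mean by the Rademacher complexity of the loss class. The vector contraction inequality of Maurer (2016) then removes the loss. Maurer's proof extends an induction of Meir & Zhang (2003), and its constant $\sqrt2$ is the sharp Khintchine constant of Szarek (1976).

Our proof borrows the following ideas, and proves each in the form needed.

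- The use of a one-sided deviation for the excess risk is standard (see Shalev-Shwartz & Ben-David, 2014, Chapter 26).
- The last two lines of display (7) are the two-hypothesis argument of Meir & Zhang (2003) and Maurer (2016, Lemma 7).
- The fourth-moment proof of Khintchine's inequality goes back to Littlewood (1930), and the exponential moment argument to Hoeffding (1963) and Azuma (1967).
- Our potential completes the observed data with randomly signed future terms, like the random playout relaxations of Rakhlin et al. (2012). Rakhlin & Sridharan (2015) connect such online learning arguments with martingale tail bounds.

What we add is the direct replacement of a centered loss in Lemma A.1 and the resulting single induction.

## 3. Learning from Label Proportions

This section recalls the estimator, states the bounds, and compares the proofs.

### 3.1. Risk Estimation

Let $Q(\cdot|Z)$ be a probability distribution on $\mathcal Y^K_S$. The rule $Q$ is fixed in advance and does not depend on $f$. Define

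$$
g_f(Z)=\sum_{Y\in\mathcal Y_S^K}Q(Y|Z)\,\frac1K\sum_{k=1}^K l(f(X^{(k)}),Y^{(k)}), \tag{2}
$$

$$
R_{rc}(f)=\mathbb E\,g_f(Z),\qquad \hat R_{rc}(f)=\frac1n\sum_{i=1}^n g_f(Z_i).
$$

The risk-consistent estimator uses the true posterior, $Q(Y|Z)=P(Y|X)/P(S|X)$ for $Y\in\mathcal Y^K_S$. Then $g_f(Z)$ is the conditional expectation, given $Z$, of the average supervised loss in the bag. In particular, $R_{rc}=R$ when each labeled instance has distribution $p(x,y)$.

### 3.2. Risk Analysis

Let $\hat f$ and $f^*$ minimize $\hat R_{rc}$ and $R_{rc}$ over $\mathcal F$, respectively.

**Theorem 3.1.** *For every fixed $Q$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R_{rc}(\hat f)-R_{rc}(f^*)\le 2\sqrt3\,\rho\sum_{y=1}^C\mathfrak R_n(\mathcal H_y)+2M\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{3}
$$

The proof is in Appendix A.

This contains Theorem 3.1 of Kobayashi et al. (2022). The revised version of their paper states (3) with the larger quantities $4\sqrt2$ and $\log(2/\delta)$ in place of $2\sqrt3$ and $\log(1/\delta)$. The original version multiplies both risks by the constant $1/|\mathcal S^K|$, which does not change the minimizers. In that normalization, (3) bounds the estimation error by

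$$
\frac{2\sqrt3\,\rho}{|\mathcal S^K|}\sum_{y=1}^C\mathfrak R_n(\mathcal H_y)+\frac{2M}{|\mathcal S^K|}\sqrt{\frac{\log(1/\delta)}{2n}},
$$

and each term is at most the corresponding term of their bound.

Under their full assumptions, more is true.

**Corollary 3.2.** *Suppose that the labeled instances in a bag are i.i.d. from $p(x,y)$ and that $Q$ is the true posterior. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R(\hat f)-R(f^*)\le 2\sqrt3\,\rho\sum_{y=1}^C\mathfrak R_{nK}(\mathcal H_y)+2M\sqrt{\frac{\log(1/\delta)}{2nK}}.
$$

The proof is in Appendix B. When $\mathfrak R_m(\mathcal H_y)=O(m^{-1/2})$, the rate improves from $n^{-1/2}$ to $(nK)^{-1/2}$. Like the original theorem, both results concern fixed weights. They do not cover weights learned from the training bags themselves.

### 3.3. Comparison with Existing Proofs

The shortest earlier argument we know is the route of Section 2.3, applied to a one-sided deviation. The table compares it with ours once the cited theorems are written out.

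| Task | Existing route | Appendix A |
|---|---|---|
| Remove the expectation | Add a ghost sample, swap the two samples at random, and split the signed sum | First two lines of (7) |
| Remove the loss | Khintchine's inequality, a two-hypothesis comparison, and an induction | Inequality (6) and the last two lines of (7) |
| Obtain the tail bound | Hoeffding's lemma and a second induction, along a Doob martingale | Hoeffding's lemma and the only induction |

Thus the ghost sample, the Rademacher process of the loss class, and one of the two inductions disappear.

The smaller constants come from the one-sided deviation and are also available by the existing route. Here they leave room to use the elementary Khintchine constant $\sqrt3$. Using Szarek's theorem in (6) would lower $2\sqrt3$ to $2\sqrt2$.

## 4. Conclusion

We proved the estimation error bound for risk-consistent MCLLP by replacing one bag at a time with randomly signed class scores. The argument is elementary, applies to any fixed label weights, and needs no independence inside a bag. With the true posterior and i.i.d. instances, it gives the same guarantee as it does for $nK$ fully labeled examples.

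## A. Proof of Theorem 3.1

Put $B_n=2\sqrt3\,\rho\sum_y\mathfrak R_n(\mathcal H_y)$, which we may assume is finite. Define

$$
u_f=g_f-g_{f^*}\in[-M,M],\qquad D_z(f)=\mathbb E\,u_f(Z)-u_f(z),\qquad \Phi=\sup_{f\in\mathcal F}\sum_{i=1}^n D_{Z_i}(f).
$$

Since $\hat f$ minimizes the empirical risk, $\sum_i u_{\hat f}(Z_i)\le0$. Hence

$$
n\big(R_{rc}(\hat f)-R_{rc}(f^*)\big)\le\Phi. \tag{4}
$$

Let $Z=(X,S)$, $J$, and $\sigma$ be independent, with $J$ uniform on $\{1,\dots,K\}$ and $\sigma$ uniform on $\{-1,1\}^C$. We will replace $D_Z$ by

$$
W(f)=2\sqrt3\,\rho\,\big\langle\sigma,\ f(X^{(J)})-f^*(X^{(J)})\big\rangle. \tag{5}
$$

Every expression maximized below vanishes when the hypotheses equal $f^*$. The suprema are therefore nonnegative, so their expectations exist and may be taken in any order.

**Lemma A.1.** *For every $a:\mathcal F\to\mathbb R$ with $a(f^*)=0$,*

$$
\mathbb E\sup_f\,[a(f)+D_Z(f)]\le\mathbb E\sup_f\,[a(f)+W(f)].
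$$

*Proof.* For $v\in\mathbb R^C$, the variable $T=\langle\sigma,v\rangle$ satisfies $\mathbb ET^2=\|v\|^2$ and $\mathbb ET^4=3\|v\|^4-2\sum_yv_y^4\le3\|v\|^4$. Hölder's inequality $(\mathbb ET^2)^3\le(\mathbb E|T|)^2\,\mathbb ET^4$ gives $\|v\|\le\sqrt3\,\mathbb E|T|$. The weights in (2) sum to one, so for all $h,f\in\mathcal F$,

$$
2u_h(Z)-2u_f(Z)\le\frac{2\rho}K\sum_{k=1}^K\|h(X^{(k)})-f(X^{(k)})\|\le\mathbb E\big[\,|W(h)-W(f)|\ \big|\ Z\,\big]. \tag{6}
$$

Consequently,

$$
\begin{aligned}
2\,\mathbb E\sup_f\,[a(f)+D_Z(f)]
&\le\sup_h\,[a(h)+2\,\mathbb Eu_h(Z)]+\mathbb E\sup_f\,[a(f)-2u_f(Z)]\\
&\le\mathbb E\sup_{h,f}\,[a(h)+a(f)+2u_h(Z)-2u_f(Z)]\\
&\le\mathbb E\sup_{h,f}\,\big[a(h)+a(f)+|W(h)-W(f)|\big]\\
&=\mathbb E\sup_h\,[a(h)+W(h)]+\mathbb E\sup_f\,[a(f)-W(f)].
\end{aligned} \tag{7}
$$

The first line maximizes two summands separately. The second applies $\sup\mathbb E\le\mathbb E\sup$ to the first summand. The third uses (6) and then $\sup\mathbb E\le\mathbb E\sup$ conditionally on $Z$. In the fourth, the absolute value can be dropped because $h$ and $f$ may be exchanged.

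Since $-W$ has the same distribution as $W$, the two final terms are equal. Dividing by 2 proves the lemma. $\square$

**Lemma A.2.** *For every $\lambda>0$,*

$$
\mathbb E\,e^{\lambda\Phi}\le\exp\big(n\lambda B_n+n\lambda^2M^2/2\big).
$$

*Proof.* Let $W_1,\dots,W_n$ be independent copies of $W$, independent of the data. Write $\mathbb E_W$ for the expectation over these copies only, and set

$$
V_i=\mathbb E_W\sup_f\Big[\sum_{j\le i}D_{Z_j}(f)+\sum_{j>i}W_j(f)\Big],\qquad 0\le i\le n.
$$

Then $V_n=\Phi$, and the following three properties hold.

**(a)** $V_0\le nB_n$. By (1), the instances $x_j$ selected in the $W_j$ are i.i.d. from $p(x)$ and independent of the signs $\sigma_{jy}$. The terms of (5) containing $f^*$ do not depend on $f$ and average to zero over the signs. Maximizing each coordinate separately gives

$$
V_0\le2\sqrt3\,\rho\sum_{y=1}^C\mathbb E_x\mathbb E_\sigma\sup_f\sum_{j=1}^n\sigma_{jy}\big(f_y(x_j)-f^*_y(x_j)\big)=nB_n.
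$$

**(b)** $\mathbb E[V_i\mid Z_1,\dots,Z_{i-1}]\le V_{i-1}$. To see this, apply Lemma A.1 with $a=\sum_{j<i}D_{Z_j}+\sum_{j>i}W_j$ held fixed, and then average over $W_{i+1},\dots,W_n$. In particular, (a) and (b) show that every $V_i$ is integrable.

**(c)** Given $Z_1,\dots,Z_{i-1}$, the variable $V_i$ lies in an interval of length $2M$. Indeed, changing $Z_i$ from $z$ to $z'$ changes the bracket by $u_f(z)-u_f(z')\in[-2M,2M]$ for every $f$.

Now fix $Z_1,\dots,Z_{i-1}$ and let $\kappa(\lambda)=\log\mathbb E[e^{\lambda V_i}\mid Z_1,\dots,Z_{i-1}]$. Then $\kappa(0)=0$, and $\kappa'(0)\le V_{i-1}$ by (b). The second derivative $\kappa''(\lambda)$ is the variance of $V_i$ under the distribution reweighted in proportion to $e^{\lambda V_i}$. By (c), $V_i$ is within $M$ of the midpoint of its interval, so $\kappa''\le M^2$. Taylor's theorem gives

$$
\mathbb E[e^{\lambda V_i}\mid Z_1,\dots,Z_{i-1}]\le\exp\big(\lambda V_{i-1}+\lambda^2M^2/2\big).
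$$

Applying this for $i=n,\dots,1$ and then using (a) proves the lemma. $\square$

For $t>0$, Markov's inequality and Lemma A.2 with $\lambda=t/M^2$ give

$$
\Pr\big(\Phi>n(B_n+t)\big)\le\exp\big(-n\lambda t+n\lambda^2M^2/2\big)=\exp\Big(-\frac{nt^2}{2M^2}\Big). \tag{8}
$$

The right side equals $\delta$ when $t=2M\sqrt{\log(1/\delta)/(2n)}$. Together with (4), this proves Theorem 3.1. $\square$

## B. Proof of Corollary 3.2

We use the Rao–Blackwell argument (Blackwell, 1947). Regard the $nK$ i.i.d. pairs $(X_i^{(k)},Y_i^{(k)})$ as bags of size one. For such bags, $g_f$ is the supervised loss. Both problems have risk $R$, so we may use the same $f^*$. Let $D'_{ik}$ and $\Phi'=\sup_f\sum_{i,k}D'_{ik}(f)$ be the quantities of Appendix A for this labeled sample.

Since $Q$ is the true posterior and the bags are independent, (2) gives

$$
K\sum_{i=1}^nD_{Z_i}(f)=\mathbb E\Big[\sum_{i,k}D'_{ik}(f)\ \Big|\ Z_1,\dots,Z_n\Big].
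$$

The right side is a finite average over labelings, with weights that do not depend on $f$. Hence $K\Phi\le\mathbb E[\Phi'\mid Z_1,\dots,Z_n]$. Jensen's inequality and Lemma A.2 for the labeled sample yield

$$
\mathbb E\,e^{\lambda K\Phi}\le\mathbb E\,e^{\lambda\Phi'}\le\exp\big(nK\lambda B_{nK}+nK\lambda^2M^2/2\big).
$$

As in (8), it follows that $\Pr\big(\Phi>n(B_{nK}+t)\big)\le\exp\big(-nKt^2/(2M^2)\big)$. Taking $t=2M\sqrt{\log(1/\delta)/(2nK)}$ and using (4) completes the proof. $\square$
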